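\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Err}{\mathcal E_N}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large\textbf{Derivative-Free Optimization of Sign-Changing\\[3pt]
Convex Functions with Multiplicative Noise}}

\medskip Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how accurately a smooth, strongly convex function of $n$ variables can be minimized from $N$ evaluations with i.i.d., mean-zero multiplicative noise of variance at most $\sigma^2$ and magnitude at most $a<1$. The answer depends on the sign of the minimum $f^*$ and on the zeros of the Hessian. For $f^*<0$, fixed $a$, fixed condition number greater than one, and all sufficiently large $N$, we show that (1) if a known sparsity pattern has $m\ge1$ dense rows, the minimax error has order $(m/\chi)\,\sigma|f^*|/\sqrt N$, where $\chi$ is the fractional chromatic number of the graph of zeros; (2) if it has no dense row, the minimax error is $e^{-\Theta(N)}$; and (3) if one knows only that every row has at least $d$ zeros, exponential convergence is possible exactly when $d\ge n/2$. For $f^*>0$ the order is $n\sigma f^*/\sqrt N$, whatever the pattern.
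\end{abstract}

\section{Introduction}

We study the limits of derivative-free optimization when the noise is proportional to the objective. The problem is
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}f(x),\qquad\text{given only evaluations}\quad \tilde f(x)=f(x)(1+\nu),
\end{equation}
where $f$ is smooth and convex and $\nu$ is random with $|\nu|<1$. Chen and Wild \cite{CW} proposed the algorithm {\sf STARS} for this problem. Their analysis gives accuracy $\epsilon$ in $O(nL_1R^2/\epsilon)$ iterations, provided that $\epsilon$ lies above a noise floor that grows with $n$. Here $L_1$ is the Lipschitz constant of $\nabla f$ and $R$ bounds the initial distance to a minimizer.

Optimal rates have mostly been studied for additive noise. For smooth, strongly convex functions the minimax error has order $n/\sqrt N$ \cite{Shamir,APT}, and Akhavan and Tsybakov \cite{AT} showed that even a separable objective does not improve it. Recent lower bounds cover higher smoothness \cite{Zhang} and Lipschitz convex functions \cite{RH}. For multiplicative noise, Jebalia et al.\ \cite{JAH} proved linear convergence of an evolution strategy on spherical functions with $f^*=0$, where the noise disappears at the solution. Singer and Vondr\'ak \cite{SV} proved impossibility results for adversarial relative errors. When $f^*\ne0$, the noise near the solution looks like additive noise of size $\sigma|f^*|$. One therefore expects the error $n\sigma|f^*|/\sqrt N$, regardless of sign or structure.

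Our starting point is a feature of the experiments in \cite{CW}. Their test function has a tridiagonal Hessian and a negative minimum, and their analysis uses neither fact. Since $|\nu|<1$, every evaluation has the correct sign, so the surface $\{f=0\}$ can be located by bisection. This surface stays away from the minimizer and in general does not determine it. Suppose, however, that variables $i$ and $j$ do not interact. Then the effect of changing variable $i$ can be measured by the change in variable $j$ needed to bring $f$ back to zero, and this measurement is unaffected by the noise.

We determine how much can be gained in this way. Let $Z$ be the graph whose edges mark the Hessian entries known to vanish identically. Let $m$ be its number of isolated vertices, that is, of dense rows, and let $\chi$ be its fractional chromatic number. For smooth, strongly convex $f$ and sufficiently large $N$, the minimax error has order
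\begin{equation}\label{eq:main}
\begin{cases}
e^{-\Theta(N)}&\text{if } f^*<0 \text{ and } m=0,\\[2pt]
(m/\chi)\,\sigma|f^*|/\sqrt N&\text{if } f^*<0 \text{ and } m\ge1,\\[2pt]
n\,\sigma f^*/\sqrt N&\text{if } f^*>0.
\end{cases}
\end{equation}
In the last two lines the constants depend only on the condition number and the bound on $|\nu|$, and not on $n$ or $Z$. The third line transfers the known additive rate and is included for contrast. To our knowledge the first two are new. For an arrowhead Hessian, for example, $m/\chi=1/(n-1)$, so the asymptotic error \emph{decreases} as variables are added.

We also give two complements. First, the exponential rate does not require knowledge of $Z$ if at least half of every row vanishes, and this threshold is exact. Second, we drop strong convexity in the case $m=0$. If $Z$ is known and the starting point lies in the bounded set $\{f\le0\}$, we obtain a bound of the form in \cite{CW}, up to logarithms, with no noise floor.

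Several tools are borrowed. Differencing the distance to the boundary of a convex set is how Lee et al.\ \cite{LSV} obtain separation from membership. Recovering an additive function from trade-offs between its arguments is the idea of conjoint measurement \cite{Debreu}. The decomposition of functions with sparse Hessians goes back to Griewank and Toint \cite{GT}. Coloring is also familiar from sparse Hessian estimation \cite{CM}, although there it is the graph of nonzeros that is colored.

Section~\ref{sec:pre} fixes the model and Section~\ref{sec:alg} describes our algorithm. Sections~\ref{sec:sparse} and~\ref{sec:dense} analyze it without and with dense rows. Section~\ref{sec:lower} proves the matching lower bounds, and Section~\ref{sec:ex} gives examples.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

We write $x^{(i)}$ for the $i$th component of $x$, $e_i$ for the $i$th coordinate vector, and $P_S$ for the projection onto the coordinates in $S$. Norms are Euclidean or spectral.

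\begin{assumption}[Noise]\label{as:noise}
Each evaluation in \eqref{eq:prob} uses a fresh, independent copy of a random variable $\nu$ with $\E\nu=0$, $\E\nu^2\le\sigma^2$, and $|\nu|\le a$, where $0<\sigma\le a<1$.
\end{assumption}

\begin{assumption}[Objective]\label{as:f}
The function $f$ is $\alpha$-strongly convex, $\nabla f$ is $L_1$-Lipschitz, $\kappa=L_1/\alpha>1$, and the minimizer satisfies $\|x^*\|\le R$.
\end{assumption}

Let $Z$ be a simple graph on $\{1,\dots,n\}$. We say that $f$ \emph{conforms to} $Z$ if, for every edge $ij$,
\begin{equation}\label{eq:dec}
f(x+se_i+te_j)-f(x+te_j)=f(x+se_i)-f(x)\qquad\forall x,s,t.
\end{equation}
For twice continuously differentiable $f$ this says $\partial_i\partial_jf\equiv0$. Let $U$ be the set of isolated vertices and $m=|U|$. With $S$ ranging over the independent sets of $Z$, the fractional chromatic number is \cite{SU}
\begin{equation}\label{eq:lp}
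\chi=\min\Big\{\sum_Sc_S:\ c\ge0,\ \sum_{S\ni i}c_S=1\ \forall i\Big\}
=\max\Big\{\sum_iz_i:\ z\ge0,\ \sum_{i\in S}z_i\le1\ \forall S\Big\}.
\end{equation}
The first program will supply our hard functions, and the second will tell the algorithm where to evaluate.

Fix $\Delta>0$. The class $\F^-(Z)$ consists of the functions that satisfy Assumption~\ref{as:f}, conform to $Z$, and have $f^*\in[-2\Delta,-\Delta]$. The class $\F^+(Z)$ has $f^*\in[\Delta,2\Delta]$ instead. For an integer $0\le d\le n-1$, let $\F^-_d$ be the union of $\F^-(Z)$ over all $Z$ of minimum degree at least $d$. The minimax error is
\[
\Err(\F)=\inf\ \sup\ \E[f(\hat x)-f^*].
\]
The infimum is over randomized adaptive algorithms that know the class, $\sigma$, and $a$, make at most $N$ evaluations anywhere in $\R^n$, and output $\hat x$. The supremum is over $f\in\F$ and the noise laws of Assumption~\ref{as:noise}.

Constants in $O$, $\Omega$, and $\Theta$, and the meaning of ``sufficiently large'' or ``small,'' may depend on the class (including $n$), $\sigma$, and $a$, but on nothing else. Algorithms may therefore use them.

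\subsection{Distances to the Zero Level Set}

Rescaling $x$ and $f$ does not change $\kappa$, $Z$, or the noise. In the proofs of our upper bounds on $\Err$ we thus take $L_1=\Delta=1$, so that
\begin{equation}\label{eq:basic}
\frac{\|x-x^*\|^2}{2\kappa}\le f(x)-f^*\le\frac{\|x-x^*\|^2}2,\qquad\|\nabla f(x)\|^2\le2(f(x)-f^*).
\end{equation}
Let $f\in\F^-(Z)$. If $f(x)<0$, let $T_j(x)$ be the unique $t>0$ with $f(x+te_j)=0$, and put $\lambda_j(x)=\partial_jf(x+T_j(x)e_j)$. We work on the convex sets
\[
\mathcal L'=\{f\le-1/(16\kappa)\}\ \subset\ \mathcal L=\{f\le-1/(32\kappa)\},
\]
both of which contain the unit ball around $x^*$.

\begin{lemma}\label{lem:T}
The following hold on $\mathcal L$.
\begin{itemize}
\item[(a)] $T_j\le4\sqrt\kappa$ and $1/(4\kappa)\le\lambda_j\le2$.
\item[(b)] $T_j$, $\lambda_j$, and $\nabla T_j$ are $O(1)$-Lipschitz.
\item[(c)] $\lambda_j$ is constant on segments parallel to $e_j$.
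\item[(d)] If $ij$ is an edge of $Z$, then $\partial_iT_j(x)=-\partial_if(x)/\lambda_j(x)$.
\item[(e)] For $t\ge0$, one evaluation decides whether $t\le T_j(x)$. Hence bisection finds $T_j(x)$ within $\delta\le1/2$ in $O(\log(1/\delta))$ evaluations.
\end{itemize}
\end{lemma}

\begin{proof}
Let $y=x+T_j(x)e_j$. The upper bounds in (a) follow from \eqref{eq:basic}. Convexity gives $\lambda_j>0$, and strong convexity gives
$f(x)\ge-\lambda_jT_j+T_j^2/(2\kappa)\ge-\kappa\lambda_j^2/2$, which yields the lower bound.

By the implicit function theorem, $\nabla T_j(x)=-\nabla f(y)/\lambda_j(x)$. This is bounded, so $T_j$ and $y$ are Lipschitz in $x$. Consequently so are $\lambda_j$ and $\nabla T_j$. Moving $x$ along $e_j$ leaves $y$ fixed, which proves (c). Differentiating \eqref{eq:dec} gives $\partial_if(y)=\partial_if(x)$, which proves (d). Part (e) holds because $\tilde f$ and $f$ have the same sign.
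\end{proof}

\section{The {\sf ZEST} Algorithm}\label{sec:alg}

Algorithm~\ref{alg} uses Lemma~\ref{lem:T}(d) for the variables outside $U$ and noisy differences for those in $U$. For each $i\notin U$ it needs a set $J_i$ of indices, more than half of which are neighbors of $i$.
\begin{itemize}
\item On $\F^-(Z)$, we let $J_i$ consist of one neighbor.
\item On $\F^-_d$ with $d\ge n/2$, we have $U=\emptyset$ and take $J_i=\{j:j\ne i\}$.
\item On $\F^+(Z)$, we replace $Z$ by the edgeless graph, so that $m=n$ and $\chi=1$.
\end{itemize}

\begin{algorithm}[ht]
\caption{({\sf ZEST}: ZEro-Set Tracking)}\label{alg}
\begin{algorithmic}[1]
\STATE Compute $x_0$ by Lemma~\ref{lem:loc}. Set $Q=x_0+[-r_0,r_0]^n$, where $r_0=1/(32\kappa\sqrt n)$, and $k=0$.
\STATE If $m<n$, use an increment $\mu_k\le1/2$ to form, for all $i,j$,
\[t_k^{ij}=\big(\hat T_j(x_k+\mu_ke_i)-\hat T_j(x_k)\big)/\mu_k,\]
where $\hat T_j$ approximates $T_j$ within $\mu_k^2$. For $i\notin U$ set $d_k^{(i)}=\frac1{4\kappa}\operatorname{median}_{j\in J_i}t_k^{ij}$.
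\STATE If $m>0$, compute an estimate $s_k$ of $P_U\nabla\log|f|(x_k)$ by Lemma~\ref{lem:grad}. For $i\in U$ set $d_k^{(i)}=-\frac12\operatorname{sign}(f^*)\,s_k^{(i)}$.
\STATE Let $x_{k+1}$ be the projection of $x_k+d_k$ onto $Q$, and increase $k$ by one. Output $x_k$ if $k$ equals the iteration limit $K$; otherwise go to Step 2.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:loc}
For sufficiently large $N$, at most $N/2$ evaluations produce a point $x_0$ with $\|x_0\|\le R$ that satisfies $\|x_0-x^*\|\le r_0$ with probability $1-e^{-\Omega(N)}$.
\end{lemma}

\begin{proof}
Run gradient descent with unit step from the origin, projecting onto the ball of radius $R$. The exact iteration is a contraction with factor $1-1/\kappa$. Hence $O(1)$ steps suffice if every gradient error is at most $r_0/(2\kappa)$. Coordinate forward differences with a small fixed increment achieve this from $O(1)$ function values of fixed accuracy. Estimate each value by averaging $\Omega(N)$ evaluations. These are bounded by $O(1)$, so Hoeffding's inequality applies.
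\end{proof}

We run every subroutine with a prescribed evaluation budget and let undefined operations return zero. The output always lies in $Q$, so a failure of Step 1 adds only $e^{-\Omega(N)}$ to the expected error. From now on we assume that Step 1 succeeds. Then $x^*\in Q$, and every point of $Q$ is within $1/(16\kappa)$ of $x^*$. Let $B$ be the ball of radius $1/(8\kappa)$ around $x^*$. On $B$ we have $1/2\le|f|\le3$ and $\|\nabla f\|\le1/(8\kappa)$.

\begin{lemma}\label{lem:step}
Let $G=\sqrt{f-f^*}$ and $q=1-1/(64\kappa^2)$. Then
\[
G(x_{k+1})\le q\,G(x_k)+O(\mu_k)+\big\|s_k-P_U\nabla\log|f|(x_k)\big\|,
\]
where the last term is absent if $m=0$.
\end{lemma}

\begin{proof}
Write $x=x_k$. By Lemma~\ref{lem:T}(b), $t_k^{ij}=\partial_iT_j(x)+O(\mu_k)$. The median of $\partial_iT_j(x)$ over $J_i$ lies between two values that belong to neighbors of $i$. By parts (a) and (d), it equals $-\partial_if(x)/\lambda$ for some $\lambda\in[1/(4\kappa),2]$. For $i\in U$, an exact $s_k$ would give $d_k^{(i)}=-\partial_if(x)/(2|f(x)|)$. Therefore
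\[
d_k=-\Lambda\nabla f(x)+\zeta,
\]
where $\Lambda$ is diagonal with entries in $[1/(8\kappa),1]$ and $\|\zeta\|$ is at most the sum of the two error terms in the statement.

Since $Q$ is a box, the projection $\bar x$ of $x-\Lambda\nabla f(x)$ minimizes
\[
f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\langle\Lambda^{-1}(y-x),y-x\rangle
\]
over $y\in Q$. This expression lies between $f(y)$ and $f(y)+4\kappa\|y-x\|^2$. Taking $y=x+t(x^*-x)$ and using \eqref{eq:basic} gives $G(\bar x)^2\le(1-t+8\kappa^2t^2)G(x)^2$. With $t=1/(16\kappa^2)$ we obtain $G(\bar x)\le qG(x)$. Finally, $\|x_{k+1}-\bar x\|\le\|\zeta\|$, and $G$ is $1$-Lipschitz by \eqref{eq:basic}.
\end{proof}

\section{Patterns without Dense Rows}\label{sec:sparse}

\subsection{Convergence Rate Analysis}

When $m=0$, the iterations use only signs. Starting each bisection from a prediction keeps the cost of an iteration bounded.

\begin{theorem}\label{thm:lin}
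Let $\F=\F^-(Z)$ with $m=0$, or let $\F=\F_d^-$ with $d\ge n/2$. Then $\Err(\F)\le e^{-\Omega(N)}$ for sufficiently large $N$.
\end{theorem}

\begin{proof}
Take $\mu_k=q^{k/2}/2$. Since $q<\sqrt q$, Lemma~\ref{lem:step} gives $G(x_k)=O(\mu_k)$, and so $\|x_{k+1}-x_k\|=O(\mu_k)$. Let $y$ be one of the points $x_{k+1}$ and $x_{k+1}+\mu_{k+1}e_i$. By Lemma~\ref{lem:T}(b),
\[
T_j(y)=\hat T_j(x_k)+\sum_{l=1}^nt_k^{lj}(y-x_k)^{(l)}+O(\mu_k^2).
\]
The constant does not depend on $k$, because every iteration restores its prescribed accuracy. We thus know an interval of length $O(\mu_{k+1}^2)$ that contains $T_j(y)$, and $O(1)$ bisection steps shrink it to length $\mu_{k+1}^2$. Each iteration costs $O(1)$ evaluations, so we may take $K=\Omega(N)$. The final error is $O(q^K)$.
\end{proof}

\subsection{General Convex Functions}

The next bound is nonasymptotic and does not need strong convexity. It uses \eqref{eq:dec} to simulate comparisons, and then applies coordinate descent with a comparison-based line search, as in \cite{JNR}.

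\begin{theorem}\label{thm:cvx}
Let $f$ be convex with $L_1$-Lipschitz gradient, and let it conform to a known graph without isolated vertices. Suppose that $\{f\le0\}$ contains a given point $x_0$ and has diameter at most $D$, with $L_1$ and $D$ known. For $0<\epsilon\le L_1D^2/2$, a randomized algorithm attains $\E f(\hat x)-f^*\le\epsilon$ from the signs of at most
\[
C\,\frac{nL_1D^2}{\epsilon}\,\log^2\frac{nL_1D^2}{\epsilon}
\]
function values, where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Let $f(x)\le0$, let $ij$ be an edge, and put $\varphi(s)=f(x+se_i)$ and $I=\{\varphi\le0\}$. Fix $\delta\in(0,1/2)$ and set $\tau=\delta L_1D^2$. On $\{f\le0\}$ we have $\|\nabla f\|\le L_1D$.

For $s\in I$, let $T(s)$ be the largest $t\ge0$ with $f(x+se_i+te_j)\le0$. Bisection gives $\hat T(s)\ge0$ with $T(s)-\delta D\le\hat T(s)\le T(s)$. If $\hat T(s)\ge\hat T(s')=t$, then by \eqref{eq:dec},
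\[
\varphi(s)-\varphi(s')=f(x+se_i+te_j)-f(x+s'e_i+te_j)\le0+\tau.
\]
We can therefore select the better of two points of $I$, with error at most $\tau$.

Approximate the endpoints of $I$ from inside within $\delta D$, again by bisection. Then repeat the following $\ell=\lceil\log_{3/2}(1/\delta)\rceil$ times: compare the two trisection points of the current interval, and discard the outer third next to the loser. By convexity, each discarded value is at least the loser's value minus $\tau$. Any point of the final interval thus lies in $I$ and has value at most $\min\varphi+(\ell+2)\tau$. The number of signs used is at most an absolute multiple of $\log^2(1/\delta)$.

Apply this line search repeatedly, with $i$ uniformly random. Exact minimization would decrease $f$ by at least $(\partial_if(x))^2/(2L_1)$, and $\|\nabla f(x)\|\ge(f(x)-f^*)/D$. With $A=2nL_1D^2$, Jensen's inequality shows that the expected errors satisfy
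\[
\epsilon_{k+1}\le\epsilon_k-\epsilon_k^2/A+(\ell+2)\tau.
\]
Take $\delta$ to be a fixed power of $\epsilon/A$ such that $(\ell+2)\tau\le\epsilon^2/(2A)$. While $\epsilon_k>\epsilon$, the reciprocal $1/\epsilon_k$ grows by at least $1/(2A)$ per step. Once $\epsilon_k\le\epsilon$, this remains true, since $t-t^2/A$ increases on $[0,\epsilon]$. Hence $\lceil2A/\epsilon\rceil$ steps suffice.
\end{proof}

\paragraph{Remark:} Theorem~\ref{thm:cvx} holds for arbitrary, even adversarial, relative errors with $|\nu|<1$. Its bound does not involve the noise level.

\section{Patterns with Dense Rows}\label{sec:dense}

The noise in $\log|\tilde f|$ has the same size wherever $f\ne0$, whereas the curvature of $\log|f|$ is small where $f$ is large. We therefore take noisy differences at a remote point $x+v$, where $f$ is at least of order $\chi$, and transfer the result back to $x$ by using signs.

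\subsection{Noise and Finite Differences}

\begin{lemma}\label{lem:ratio}
Suppose that $\chi>2$. There is a vector $v$, depending only on $Z$, with $\|v\|=\sqrt\chi/2$ and the following property. For $f\in\F^-(Z)$, $x\in B$, and sufficiently small $\delta$, the ratio $f(x+v)/|f(x)|$ can be computed within $O(\delta)$ from $O(\delta^{-1}\log(1/\delta))$ signs.
\end{lemma}

\begin{proof}
The maximum in \eqref{eq:lp} is attained on a single component of $Z$. Indeed, take an optimal $z$, and for each component $V$ let $w_V$ be the largest $z$-weight of an independent subset of $V$. Since $\sum_Vw_V\le1$, some $V$ has total weight at least $\chi w_V>0$, and $P_Vz/w_V$ is again optimal. Replace $z$ by this vector and set $v^{(i)}=\sqrt{z_i}/2$. Then $\|v\|=\sqrt\chi/2$, while $\|P_Sv\|\le1/2$ for every independent $S$.

Because $\chi>2$, the component $V$ is not bipartite. Any two of its vertices are therefore joined by a walk of even length $O(1)$.

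\emph{Step 1: ratios of slopes.} For $y\in\mathcal L'$ and $j,j'\in V$, we compute $\lambda_{j'}(y)/\lambda_j(y)$ within $O(\delta)$ from $O(\log(1/\delta))$ signs. By multiplying along an even walk, it suffices to treat the case where $j$ and $j'$ have a common neighbor $i$.

Let $y_\pm=y\pm\delta e_i\in\mathcal L$ and $\varphi_\pm=f(y_\pm)-f(y)$. Strong convexity gives $\varphi_++\varphi_-\ge\delta^2/\kappa$. By \eqref{eq:dec}, $f(y+T_j(y_\pm)e_j)=-\varphi_\pm$, whereas $f(y+T_j(y)e_j)=0$. The mean value theorem and Lemma~\ref{lem:T}(b) yield
\[
T_j(y_\pm)-T_j(y)=-\frac{\varphi_\pm}{\lambda_j(y)+O(\delta)},
\]
and likewise for $j'$. Compute these increments within $\delta^3$, and choose the sign for which the computed increment of $T_j$ is larger in magnitude. For this sign $|\varphi_\pm|=\Omega(\delta^2)$. The quotient of the two computed increments is thus $\lambda_{j'}(y)/\lambda_j(y)+O(\delta)$.

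\emph{Step 2: differences of values.} Fix $j_0\in V$ and the unknown unit $\lambda^\circ=\lambda_{j_0}(x)$. Suppose that $x$ is joined to $x'$ by a given path in $\mathcal L'$ consisting of at most $n$ segments, each parallel to some $e_j$ with $j\in V$. We compute $(f(x')-f(x))/\lambda^\circ$ within $O(\delta)$.

On a segment parallel to $e_j$, the slope $\lambda_j$ is constant by Lemma~\ref{lem:T}(c). Applying Step 1 at $x$ and at the successive corners therefore gives $\lambda_j/\lambda^\circ$ on each segment. For $y$ on the segment and a neighbor $i$ of $j$, Lemma~\ref{lem:T}(d) gives
\[
\frac{\partial_jf(y)}{\lambda^\circ}=-\partial_jT_i(y)\cdot\frac{\lambda_i(y)}{\lambda_j(y)}\cdot\frac{\lambda_j(y)}{\lambda^\circ}.
\]
Each factor is $O(1)$ and is computable within $O(\delta)$ from $O(\log(1/\delta))$ signs, the first by a forward difference. Since $\partial_jf$ is Lipschitz, a Riemann sum of mesh $\delta$ completes this step.

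\emph{Step 3: the value at $x$.} Take an edge $ij$ in $V$, and let $x'=x+e_i/2\in\mathcal L'$ and $x''=x+T_j(x')e_j$. Strong convexity and $\|\nabla f(x)\|\le1/(8\kappa)$ give $f(x')-f(x)\ge1/(16\kappa)$. By \eqref{eq:dec}, $f(x')+f(x'')-f(x)=0$. Hence $x''\in\mathcal L'$ and
\[
|f(x)|=\big(f(x')-f(x)\big)+\big(f(x'')-f(x)\big).
\]
Approximate $T_j(x')$ from below within $\delta$, so that the approximation to $x''$ lies on $[x,x'']\subset\mathcal L'$. Step 2 now gives $|f(x)|/\lambda^\circ$ within $O(\delta)$. This number is at least $1/4$.

\emph{Step 4: the value at $x+v$.} Inclusion--exclusion gives
\[
f(x+v)-f(x)=\sum_{\emptyset\ne S\subseteq V}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\big(f(x+P_{S'}v)-f(x)\big).
\]
If $S$ contains an edge, the inner sum vanishes by \eqref{eq:dec}. In the remaining terms $S'$ is independent. The path from $x$ to $x+P_{S'}v$ that changes one coordinate at a time then stays within $5/8$ of $x^*$, and hence in $\mathcal L'$. Step 2 gives $(f(x+v)-f(x))/\lambda^\circ$ within $O(\delta)$. Divide by the result of Step 3 and subtract one.
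\end{proof}

Put $M=1280\kappa/\chi$ and $\bar\sigma=\sigma/(1-a)$.

\begin{lemma}\label{lem:grad}
Let $m\ge1$ and $x\in Q$, let $b\ge1$ be an integer, and let $r,\delta>0$ be sufficiently small. From $2b+O(\delta^{-1}\log(1/\delta))$ evaluations one can compute $s$ with
\[
\Big(\E\big\|s-P_U\nabla\log|f|(x)\big\|^2\Big)^{1/2}\le Mr+\frac{m\bar\sigma}{r\sqrt b}+O\big(b^{-1/2}+\delta^{1/2}\big).
\]
\end{lemma}

\begin{proof}
If $\chi\ge128\kappa$, take $v$ from Lemma~\ref{lem:ratio}. Otherwise take $v=0$; by our convention this includes the case $f^*>0$. Define $F(y)=f(y+v)$, $\psi=\log|F|$, and $\rho=|F|/|f|$, so that $\log|f|=\psi-\log\rho$ on $B$.

We claim that on $B$,
\begin{equation}\label{eq:F}
|F|\ge\chi/(256\kappa),\qquad\|\nabla F\|^2\le4|F|.
\end{equation}
For $v=0$ this follows from $|f|\ge1/2$ and $\|\nabla f\|\le1/8$. Otherwise $\|y+v-x^*\|\ge\sqrt\chi/4$ for $y\in B$, and \eqref{eq:basic} gives
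\[
F\ge\frac\chi{32\kappa}-2\ge\frac\chi{64\kappa}\ge2,\qquad\|\nabla F\|^2\le2(F+2)\le4F.
\]
Along any unit-speed segment in $B$, the derivative of $\nabla\psi=\nabla F/F$ has norm at most $1/|F|+\|\nabla F\|^2/F^2$ almost everywhere. By \eqref{eq:F}, $\nabla\psi$ is $M$-Lipschitz on $B$.

If $v=0$, then $\rho\equiv1$. Otherwise $\rho\ge1$ and $\nabla\log\rho$ is $O(1)$-Lipschitz on $B$. Lemma~\ref{lem:ratio} and forward differences with increment $\sqrt\delta$ then give $P_U\nabla\log\rho(x)$ within $O(\sqrt\delta)$.

For $\psi$ we use spherical smoothing \cite{FKM}. Average $b$ independent copies of
\[
\frac m{2r}\Big(\log|\tilde f(x+v+ru)|-\log|\tilde f(x+v-ru)|\Big)u,
\]
where $u$ is uniform on the unit sphere of the coordinates in $U$. The noise inside the parentheses is $\log(1+\nu)-\log(1+\nu')$. It has mean zero and variance at most $2\bar\sigma^2$. By the divergence theorem, the mean of the estimator is the average of $P_U\nabla\psi$ over an $m$-dimensional ball of radius $r$ around $x$. Its bias is thus at most $Mr$. One copy has second moment at most $O(1)+m^2\bar\sigma^2/r^2$. Subtracting the estimate for $\log\rho$ gives $s$.
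\end{proof}

\subsection{Convergence Rate Analysis}

\begin{theorem}\label{thm:up}
There is a constant $C$, depending only on $\kappa$ and $a$, such that for every $Z$ and sufficiently large $N$,
\[
\Err(\F^-(Z))\le C\,\frac m\chi\,\frac{\sigma\Delta}{\sqrt N}\quad\text{if }m\ge1,
\qquad\qquad
\Err(\F^+(Z))\le C\,n\,\frac{\sigma\Delta}{\sqrt N}.
\]
\end{theorem}

\begin{proof}
Recall that on $\F^+(Z)$ we run the algorithm with $m=n$ and $\chi=1$. Choose
\[
K=\Big\lceil\frac{\log N}{\log(1/q)}\Big\rceil,\qquad\mu_k=N^{-1/3},\qquad\delta=N^{-2/3},\qquad r^2=\frac{m\bar\sigma}{M\sqrt N}.
\]
In iteration $K-1-l$, use $b=\lceil(1-q)q^lN/8\rceil$. The iterations cost at most $N/4+O(N^{2/3}\log^2N)\le N/2$ evaluations. Lemmas~\ref{lem:step} and~\ref{lem:grad} and Minkowski's inequality give
\begin{align*}
\big(\E\,G(x_K)^2\big)^{1/2}
&\le\sum_{l\ge0}q^l\Big(Mr+\frac{m\bar\sigma}r\sqrt{\frac8{(1-q)q^lN}}\Big)+O(N^{-1/3})\\
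&\le C'\sqrt{Mm\bar\sigma}\,N^{-1/4}+O(N^{-1/3}),
\end{align*}
where $C'$ depends only on $\kappa$. The first term dominates for large $N$. Squaring and undoing the scaling proves the theorem.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In the proofs of this section we scale so that $\Delta=1$, $\alpha=1-\gamma$, and $L_1=1+\gamma$, where $\gamma=(\kappa-1)/(\kappa+1)$. Put
\[
\beta=\gamma/30,\qquad f_0(x)=\tfrac12\|x\|^2-\tfrac32.
\]

\subsection{Noise and Indistinguishable Functions}

We use Assouad's argument \cite{Tsy}, as Shamir \cite{Shamir} does for additive noise. Here the competing functions must have a ratio close to one everywhere. In particular, they must share their zero set.

\begin{lemma}\label{lem:test}
Let $\F$ contain $\alpha$-strongly convex functions $f_\theta$, $\theta\in\{\pm1\}^\ell$, with minimizers $x_\theta$. Suppose that
\begin{itemize}
\item[(a)] if $\theta$ and $\theta'$ differ in one entry, then for every $x$ there is an $s$ with $|s|\le\sigma/(4\sqrt N)$ and $f_\theta(x)=e^sf_{\theta'}(x)$;
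\item[(b)] for some $t\in\R$ and $h>0$, we have $\theta_i(x_\theta^{(i)}-t)\ge h$ for all $\theta$ and all $i\le\ell$.
\end{itemize}
Then $\Err(\F)\ge\alpha\ell h^2/32$.
\end{lemma}

\begin{proof}
Let $\nu$ have density $\omega^2$, where $\omega(y)=\sigma^{-1/2}\cos(\pi y/(2\sigma))$ on $[-\sigma,\sigma]$ and $\omega=0$ elsewhere. This law satisfies Assumption~\ref{as:noise}. The square root of the density of $\log(1+\nu)$ is $e^{y/2}\omega(e^y-1)$. Its derivative has $L^2$ norm at most $\frac12+2\|\omega'\|_{L^2}=\frac12+\pi/\sigma\le4/\sigma$. The Hellinger affinity between this law and its shift by $s$ is therefore at least $1-8s^2/\sigma^2$.

Consider neighbors $\theta,\theta'$. Given the same history and internal randomness, the algorithm makes the same query under both. By (a), the two responses have affinity at least $1-1/(2N)$; if both values vanish, the responses coincide. By induction, the two transcripts have affinity at least $(1-1/(2N))^N\ge1/2$. By Le Cam's inequality, the two error probabilities of any test sum to at least half the squared affinity, which is at least $1/8$.

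For uniform $\theta$, the sign of $\hat x^{(i)}-t$ thus differs from $\theta_i$ with probability at least $1/16$. By (b), each such error contributes at least $h^2$ to $\|\hat x-x_\theta\|^2$. Strong convexity finishes the proof.
\end{proof}

Fix a $C^2$ function $\phi$ on $[0,\infty)$ with $\phi(t)=t$ on $[0,2]$, $0\le\phi'\le1$, $|\phi''|\le1$, and $\phi'=0$ on $[4,\infty)$. The functions $p_S(x)=\phi(\|P_Sx\|^2/2)$ satisfy
\begin{equation}\label{eq:pS}
0\le p_S\le4,\qquad\|\nabla p_S\|\le3,\qquad-9P_S\preceq\nabla^2p_S\preceq9P_S.
\end{equation}

\subsection{Known Patterns}

\begin{theorem}\label{thm:low}
There is a constant $c>0$, depending only on $\kappa$, such that for every $Z$ and sufficiently large $N$,
\[
\Err(\F^-(Z))\ge c\,\frac m\chi\,\frac{\sigma\Delta}{\sqrt N},
\qquad\qquad
\Err(\F^+(Z))\ge c\,n\,\frac{\sigma\Delta}{\sqrt N}.
\]
\end{theorem}

\begin{proof}
For the first bound we may assume that $U=\{1,\dots,m\}$ with $m\ge1$. Take optimal weights $c_S$ in \eqref{eq:lp} and let $p=\sum_Sc_Sp_S-\frac32$. Since $\sum_Sc_SP_S=I$, the bounds \eqref{eq:pS} give
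\[
|p|\le4\chi,\qquad\|\nabla p\|\le3\chi,\qquad\|\nabla^2p\|\le9.
\]
For $\|x\|\le2$ we have $p=f_0$. For $\|x\|>2$ we have $1/2\le p\le f_0$, because $p$ is nondecreasing along rays and $\phi(t)\le t$. Thus $p=\tau f_0$ for a function $0\le\tau\le1$ that equals one on the ball of radius $2$.

Let $r^2=\chi\sigma/(4\sqrt N)$, with $N$ so large that $mr^2\le\min\{1,R^2\}$. Define
\[
g_\theta(x)=\frac{\beta r^2}\chi\sum_{i=1}^m\theta_i\sin\frac{x^{(i)}}r,\qquad
f_\theta=f_0+g_\theta\,p=f_0\,(1+\tau g_\theta).
\]
Each product $g_\theta p_S$ involves only the variables in the independent set $S\cup U$, so $f_\theta$ conforms to $Z$. The quantities $|g_\theta|$, $\|\nabla g_\theta\|$, and $\|\nabla^2g_\theta\|$ are at most $\beta/\chi$. Hence
\begin{equation}\label{eq:hess}
\|\nabla^2f_\theta-I\|\le4\beta+6\beta+9\beta=19\beta\le\gamma.
\end{equation}
Moreover, $-\frac32(1+\beta)\le f_\theta^*\le f_\theta(0)=-\frac32$.

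The minimizer $x$ of $f_\theta$ lies in $\{f_0<0\}$, where $\tau=1$. Stationarity gives $x^{(i)}=0$ for $i>m$, and for $i\le m$,
\[
x^{(i)}=\theta_i\,\frac{|f_\theta^*|}{(1+g_\theta(x))^2}\,\frac{\beta r}\chi\,\cos\frac{x^{(i)}}r.
\]
The first fraction lies in $[1.4,1.7]$. So $|x^{(i)}|\le r/15$, the cosine exceeds $0.99$, and $\theta_ix^{(i)}\ge\beta r/\chi$. In particular $\|x\|\le R$, and $f_\theta\in\F^-(Z)$.

Changing one entry of $\theta$ changes $\log(1+\tau g_\theta)$ by at most
$2\beta r^2/((1-\beta)\chi)\le\sigma/(4\sqrt N)$. Lemma~\ref{lem:test}, with $\ell=m$, $t=0$, and $h=\beta r/\chi$, gives
\[
\Err(\F^-(Z))\ge\frac{\alpha\beta^2}{128}\,\frac m\chi\,\frac\sigma{\sqrt N}.
\]

For the second bound let $r^2=\sigma/(4\sqrt N)$, with $nr^2\le\min\{1,R^2\}$, and use
\[
f_\theta(x)=\tfrac12\|x\|^2+\tfrac32-\beta r^2\sum_{i=1}^n\theta_i\sin\frac{x^{(i)}}r.
\]
These functions are separable, have Hessians within $\beta$ of $I$, and have minima in $[1,2]$. Neighbors differ by at most $r^2$, and hence so do their logarithms. The minimizers satisfy $x^{(i)}=\theta_i\beta r\cos(x^{(i)}/r)$, so they have norm at most $R$. Lemma~\ref{lem:test} applies with $\ell=n$, $t=0$, and $h=\beta r/2$.
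\end{proof}

\subsection{Unknown Patterns}

\begin{theorem}\label{thm:unk}
If $d<n/2$, then $\Err(\F_d^-)=\Theta(N^{-1/2})$ as $N\to\infty$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:up} for the edgeless graph. For the lower bound, split $\{2,\dots,n\}$ into sets $S$ and $S'$, each of size at least $d$. Let $r^2=\sigma/(4\sqrt N)\le\min\{1,R^2\}$ and $g(x)=\beta r^2\sin(x^{(1)}/r)$. Define
\[
f_+=f_0+g\,\big(p_{S\cup\{1\}}-\tfrac32\big),\qquad f_-=f_0-\frac g{1+g}\,p_{S'}.
\]
Then $f_+$ conforms to the complete bipartite graph between $S\cup\{1\}$ and $S'$, and $f_-$ conforms to the one between $S$ and $S'\cup\{1\}$. Both graphs have minimum degree at least $d$. The functions $g$ and $g/(1+g)$ and their first two derivatives are bounded by $3\beta/2$. As in \eqref{eq:hess}, $\|\nabla^2f_\pm-I\|\le19\cdot\frac32\beta\le\gamma$.

For $\|x\|\le2$, direct substitution gives $f_+=(1+g)f_-$. For $\|x\|>2$, we have $f_0\ge1/2$ and $|f_\pm-f_0|\le5\beta r^2$. There $f_\pm\ge1/3$ and $|\log(f_+/f_-)|\le30\beta r^2\le r^2$. Condition (a) of Lemma~\ref{lem:test} follows.

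The function $f_-$ is minimized at the origin, with value $-3/2$. By symmetry, the minimizer of $f_+$ lies on the first axis, where $f_+=(1+g)f_0$ for $|x^{(1)}|\le2$. The calculation in the preceding proof, with $m=\chi=1$, shows that $f_+^*\in[-2,-1]$ and that the minimizer has $\beta r\le x^{(1)}\le R$. Thus $f_\pm\in\F_d^-$, and Lemma~\ref{lem:test} applies with $\ell=1$ and $t=h=\beta r/2$.
\end{proof}

\subsection{A Limit on Exponential Convergence}

It remains to exclude rates faster than exponential. A related obstruction for control with multiplicative observation noise is due to Ding et al.\ \cite{DPRZ}.

\begin{theorem}\label{thm:exp}
For every $Z$ and every $d$, both $\Err(\F^-(Z))$ and $\Err(\F_d^-)$ are at least $e^{-O(N)}$.
\end{theorem}

\begin{proof}
Let $f_\theta(x)=f_0(x)-\theta x^{(1)}$, with $\theta$ uniform on $I_0=[0,\min\{1,R\}]$. These separable functions belong to all the classes in question. Let $1+\nu=e^W/\E e^W$, where $W$ is uniform on $[-w,w]$ and $w=\sigma/4$. Then $\E\nu=0$ and $|\nu|\le\sigma$.

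Fix the internal randomness of the algorithm. A query with $x^{(1)}=0$ is uninformative. Any other query reveals exactly the sign of $\theta-y$ and the number $\log|\theta-y|+W$, where $y=f_0(x)/x^{(1)}$. The likelihood is constant on an interval of parameters and zero outside it. Hence the posterior after $k$ queries is uniform on an interval $I_k$.

Every parameter within $|\theta-y|(w-|W|)/2$ of $\theta$ is consistent with the new observation. Therefore
\[
|I_{k+1}|\ge\min\{|I_k|,|\theta-y|\}\,(w-|W|)/2.
\]
Given the past, the event $|\theta-y|\le e^{-t}|I_k|$ has probability at most $2e^{-t}$. Also $\E\log(w-|W|)=\log w-1$. It follows that
\[
\E\log|I_{k+1}|\ge\E\log|I_k|-3-\log(8/\sigma).
\]
The expected error is at least half the expected posterior variance. By Jensen's inequality it is at least
$\E|I_N|^2/24\ge|I_0|^2\big(\sigma/(8e^3)\big)^{2N}/24$.
\end{proof}

Theorems~\ref{thm:lin}, \ref{thm:up}, \ref{thm:low}, and~\ref{thm:exp} establish \eqref{eq:main}. Together with Theorem~\ref{thm:unk}, they also give the threshold $d=n/2$ for unknown patterns.

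\section{Illustrative Examples}\label{sec:ex}

Table~\ref{tab} evaluates \eqref{eq:main} for some common patterns. In a block-arrow pattern, $m\ge1$ linking variables interact with all the others, and the rest form $b\ge2$ blocks that do not interact with one another. Apart from its isolated vertices, $Z$ is then complete $b$-partite, so $\chi=b$.

\begin{table}[ht]
\caption{Order of the minimax error on $\F^-(Z)$ for large $N$. On $\F^+(Z)$, every entry in the last column becomes $n\sigma\Delta/\sqrt N$.}\label{tab}
\begin{center}
\begin{tabular}{l|c|c}
\hline
Hessian pattern&Dense rows&Error\\ \hline
Dense&$n$&$n\,\sigma\Delta/\sqrt N$\\
Block arrow with $b$ blocks&$m$&$(m/b)\,\sigma\Delta/\sqrt N$\\
Arrowhead, $n\ge3$&$1$&$\sigma\Delta/(n\sqrt N)$\\
Tridiagonal, $n\ge4$&$0$&$e^{-\Theta(N)}$\\ \hline
\end{tabular}
\end{center}
\end{table}

For $n\ge4$, the test function of \cite{CW} belongs to the last row. Its starting point has value zero, so Theorem~\ref{thm:cvx} applies as well. Neither conclusion uses the fact that this function is quadratic.

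\paragraph{Remarks:}
\begin{itemize}
\item Theorem~\ref{thm:up} is asymptotic. The sum in Step 4 of Lemma~\ref{lem:ratio} can have exponentially many terms, so the required $N$ can be exponential in $n$. We do not determine the minimax error for every pattern at budgets polynomial in $n$, the sharp dependence on $\kappa$, or the constant in $e^{-\Theta(N)}$.
\item The gains rely on the noise being purely multiplicative. An additive component would corrupt the signs near the zero level set.
\end{itemize}

\end{document}
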